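# On the Epigraphical Glivenko-Cantelli Problem in Stochastic Programming: A Converse to Wald's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal values of stochastic programs are approximated by replacing the distribution with an empirical measure. The classical sufficient condition for convergence, which goes back to Wald, is that the cost of each decision lies above one of finitely many functions whose expectations almost reach the optimal value. For Borel integrands that have an integrable minorant and satisfy a separability assumption, we prove a converse. Wald's condition holds throughout a setwise open set of distributions if and only if independent sampling is consistent throughout that set. A local form of the condition characterizes epigraphical convergence in the same way. Under these assumptions, an asymptotic bias of at most $\Delta$ for independent samples, throughout the open set, implies a bias of at most $2\Delta$ for all stationary ergodic samples with marginal in that set. The constant 2 is best possible.

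**Key words:** Stochastic Programming, Empirical Measures, Epigraphical Convergence, Ergodic Sampling.

# 1 Introduction

Decisions under uncertainty are usually computed from a sample, because the distribution of the data is unknown or too difficult to integrate against. The problem one would like to solve is

$$\inf_{x\in X}\Big[F_P(x)=\int f(x,\omega)\,P(d\omega)\Big].\tag{1.1}$$

A standard example is the two-stage problem, in which

$$f(x,\omega)=c^Tx+\min\{q(\omega)^Ty\mid W(\omega)y=b(x,\omega),\ y\ge0\}.\tag{1.2}$$

Given an i.i.d. sample $s_1,s_2,\dots$ from $P$, one minimizes instead

$$F_n(x)=\frac1n\sum_{i=1}^nf(x,s_i),\tag{1.3}$$

the expected cost under the empirical measure $P_n$.

Pflug, Ruszczyński and Schultz [14] used Talagrand's solution of the Glivenko-Cantelli problem [16] to prove uniform convergence of $F_n$ for recourse problems with random matrices of random size. They closed by observing that optimization needs only epigraphical convergence, for which no comparable theory had been developed.

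The standard route to such one-sided results is due to Wald [20]. Suppose that for every $c<\inf F_P$ there are finitely many functions $g_1,\dots,g_r$ with

$$\int g_l\,dP>c\ \text{ for all }l,\qquad\text{and each }f(x,\cdot)\text{ lies above some }g_l.\tag{1.4}$$

Then the law of large numbers, applied $r$ times, gives $\liminf_n\inf F_n\ge c$, and consistency follows. The functions $g_l$ are usually obtained from semicontinuity and compactness, if necessary after compactifying $X$ [3]. Local versions of this argument underlie the epigraphical laws of large numbers in [2, 7, 10].

Condition (1.4) makes no use of independence, and at a single distribution it is stronger than consistency. The question we study is this: *if sampling is consistent for all distributions, or for all those near a given one, must Wald's condition hold?*

We show that it must, provided that $f$ has an integrable minorant and is separable. Separability holds, for example, if $X$ is countable, or if $f$ is upper semicontinuous in either one of its arguments. Infinite costs and noncompact decision sets are allowed. On any setwise open set of distributions, Theorem 4.3 proves the equivalence of:

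- consistency for independent samples;
- Wald's condition;
- the existence of a lower semicontinuous compactified relaxation with the same value;
- lower semicontinuity of the value with respect to the distribution;
- consistency for every scheme that obeys the scalar strong law, including all stationary ergodic samples.

This holds both for optimal values and for epigraphical convergence. Theorem 4.2 is the quantitative form. Examples show that neither openness nor separability can be omitted.

The closest earlier result is van Handel's theorem [18], which extends work of Adams and Nobel [1]. It states that a separable, uniformly bounded class of functions on a standard space satisfies the *uniform* law of large numbers for every distribution if and only if its bracketing numbers are finite for every distribution. That proof extracts one badly behaved sequence of functions, which suffices because uniform convergence passes to subclasses. Convergence of optimal values does not pass to subclasses, since better decisions may hide a bad sequence. A different argument is therefore needed, and it gives back van Handel's bracketing theorem as Corollary 5.2.

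For a single distribution, Vapnik and Červonenkis [19] gave an entropy criterion for one-sided uniform convergence, and Perlman [13] studied necessary and sufficient conditions for consistency of likelihood estimators. Shalev-Shwartz et al. [15] showed that learning is possible without uniform convergence. Recent sufficient conditions for convergence of sample averages and of expectation functions appear in [6, 12, 17]. To our knowledge, the necessity of (1.4) has not been established before.

The proof has two steps. Section 3 identifies Wald's bound with the value of a problem in which the decisions may look at the outcome but must be independent of one another. Section 4 splices several such sequences of decisions together and applies the consistency hypothesis to the resulting conditional distributions. Sections 5 and 6 contain consequences and examples.

# 2 The epigraphical Glivenko-Cantelli problem

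Let $X$ and $\Omega$ be standard Borel spaces and let $f:X\times\Omega\to(-\infty,\infty]$ be Borel. We write $Ph$ for $\int h\,dP$. Fix a Borel function $\psi:\Omega\to[1,\infty)$. The following is assumed throughout.

**(A1)** $f(x,\omega)\ge-\psi(\omega)$ for all $x$ and $\omega$.

Let $\mathcal P_\psi$ be the set of probability measures with $P\psi<\infty$. Its *setwise topology* is the weakest one making $P\mapsto Ph$ continuous for every Borel $h$ with $|h|\le\psi$. We fix an open set $\mathcal P\subseteq\mathcal P_\psi$. It may be the whole space or, when $\Omega$ is Polish, its intersection with an arbitrarily small open Prokhorov ball.

Replacing $f$ by $f+\psi$ adds $Q\psi$ to each $F_Q$ and affects none of our statements. **In the proofs we therefore take $f\ge0$, and all minorants nonnegative.**

Let $X$ carry a topology with a countable base $\mathcal B$ of nonempty Borel sets. There are two cases of interest:

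- the usual topology of a Borel subset of a Polish space;
- the trivial topology, $\mathcal B=\{X\}$.

For a point $x$, let $B_1\supseteq B_2\supseteq\cdots$ be members of $\mathcal B$ forming a neighborhood base at $x$. The lower semicontinuous hull of a function $F$ is $\operatorname{cl}F(x)=\sup_j\inf_{B_j}F$.

**Definition 2.1.** The *lower* and *upper epi-limits* of functions $G_n$ at $x$ are
$$\sup_j\liminf_n\inf_{B_j}G_n\qquad\text{and}\qquad\sup_j\limsup_n\inf_{B_j}G_n .$$
The sequence *epi-converges* to $G$ if both equal $G(x)$ at every $x$.

In the trivial topology, epi-convergence of $F_n$ to $\operatorname{cl}F_P$ means simply that $\inf F_n\to\inf F_P$. Thus one argument covers both problems.

Infima of Borel functions over Borel sets are universally measurable, and we complete our probability spaces. A nonnegative universally measurable function can be made Borel by setting it to zero on a Borel null set, which only lowers it.

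For $B\in\mathcal B$, the sequence $n\inf_BF_n$ is nonnegative and superadditive. By Kingman's theorem [9], $\inf_BF_n$ converges a.s. to a constant $V(B,P)\le\infty$. (If some term has infinite expectation, splitting the sample into blocks shows that the limit is $\infty$.) Hence $F_n$ epi-converges a.s. to
$$V_P(x)=\sup_jV(B_j,P).$$
We call the problem *consistent at $P$* if $V_P=\operatorname{cl}F_P$.

**Definition 2.2.** A *finite minorization* of $A\subseteq X$ is a family of Borel functions $g_1,\dots,g_r:\Omega\to(-\infty,\infty]$, with $g_l\ge-\psi$, such that each $f(y,\cdot)$, $y\in A$, lies everywhere above some $g_l$. Let $\lambda(A,P)$ be the supremum of $\min_lPg_l$ over all finite minorizations of $A$. For $D\subseteq X$ put
$$\Lambda_P(x)=\sup_j\lambda(B_j,P),\qquad\Lambda^D_P(x)=\sup_j\lambda(B_j\cap D,P).$$
*Wald's condition* holds at $P$ if $\Lambda_P=\operatorname{cl}F_P$.

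In the trivial topology this is (1.4).

**Definition 2.3.** A *sampling scheme for $P$* is a sequence of random measures $Q_n\in\mathcal P_\psi$ such that $Q_nh\to Ph$ a.s. for each $P$-integrable Borel function $h$.

By Birkhoff's theorem, the empirical measures of any stationary ergodic sequence with marginal $P$ form a sampling scheme. The next lemma is Wald's argument.

**Lemma 2.4.** *For a sampling scheme for $P\in\mathcal P_\psi$, almost surely both epi-limits of $F_{Q_n}$ lie between $\Lambda_P$ and $\operatorname{cl}F_P$. In particular, $\Lambda_P\le V_P\le\operatorname{cl}F_P$.*

**Proof.** For $B\in\mathcal B$ and rational $c<\lambda(B,P)$, take a finite minorization of $B$ with all $Pg_l>c$. By truncation we may assume it bounded. Then $\inf_BF_{Q_n}\ge\min_lQ_ng_l>c$ eventually, a.s.

For rational $c>\inf_BF_P$, take $y\in B$ with $F_P(y)<c$. Then $\inf_BF_{Q_n}\le F_{Q_n}(y)<c$ eventually, a.s. Only countably many pairs $(B,c)$ are involved. □

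Our separability assumption is the following.

**(A2)** There is a countable set $D\subseteq X$ with this property: if $x\in B\in\mathcal B$ and $f(x,\omega_l)<c_l$ for finitely many $\omega_l\in\Omega$ and $c_l\in\mathbb R$, then some $y\in B\cap D$ satisfies the same inequalities.

**Lemma 2.5.** *Under* (A2), *$\Lambda_P=\Lambda_P^D$. Condition* (A2) *holds in each of these cases:*

(i) *$X$ is countable;*

(ii) *every $f(\cdot,\omega)$ is upper semicontinuous in a separable metric on $X$ for which the sets of $\mathcal B$ are open;*

(iii) *every $f(x,\cdot)$ is upper semicontinuous in a separable metric on $\Omega$.*

**Proof.** Let $g_1,\dots,g_r$ minorize $B\cap D$. If $f(x,\cdot)$, with $x\in B$, lies above none of them, choose $\omega_l$ and $c_l$ with $f(x,\omega_l)<c_l<g_l(\omega_l)$. The point $y$ given by (A2) then lies above none of them either, a contradiction. So $\lambda(B\cap D,P)=\lambda(B,P)$.

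Case (i) is trivial, and in case (ii) any countable dense set will do. In case (iii), consider each $B\in\mathcal B$, each finite list $O_1,\dots,O_r$ from a countable base of $\Omega$, and each list of rationals $c_1,\dots,c_r$. Whenever possible, put into $D$ one point $y\in B$ with $f(y,\cdot)<c_l$ on $O_l$ for all $l$. Upper semicontinuity gives (A2). □

# 3 A dual description of Wald's bound

In this section we fix $P\in\mathcal P_\psi$, $x\in X$, and a countable set $D$ meeting every $B_j$. Condition (A2) is not used.

An *independent strategy* is a family $(\xi,Y_1,Y_2,\dots)$ of random elements such that $\xi$ has law $P$, $Y_t\in B_t\cap D$, and $Y_1,Y_2,\dots$ are independent. The decisions $Y_t$ may depend on the outcome $\xi$. The *cost* of the strategy is
$$E\limsup_{t\to\infty}f(Y_t,\xi).$$
We shall prove that the least cost is $\Lambda_P^D(x)$. For $A\subseteq D$ write $f_A=\inf_{y\in A}f(y,\cdot)$. The first lemma plays the role of the weakly dense sets of [18], which originate in [4].

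**Lemma 3.1.** *Suppose that $c=\Lambda_P^D(x)<\infty$. There are an ultrafilter $\mathcal U$ on $D$, containing every $B_j\cap D$, and a Borel function $g\ge0$ with $Pg\le c$, such that $f_A\le g$ $P$-a.s. for each $A\in\mathcal U$.*

**Proof.** Call $A\subseteq D$ *expensive* if $Pf_A>c$. Finitely many expensive sets $A_l$ cannot cover $B_j\cap D$, for the functions $f_{A_l}$ would then give $\lambda(B_j\cap D,P)>c$. Hence the sets $B_j\cap D$, together with the complements of the expensive sets, have the finite intersection property. Let $\mathcal U$ be an ultrafilter containing them all.

No member of $\mathcal U$ is expensive, so $\gamma=\sup_{A\in\mathcal U}Pf_A\le c$. Choose decreasing sets $A_k\in\mathcal U$ with $Pf_{A_k}\uparrow\gamma$ and put $g=\lim_kf_{A_k}$. Then $Pg=\gamma$. For $A\in\mathcal U$,
$$P\max(f_A,f_{A_k})\le Pf_{A\cap A_k}\le\gamma .$$
Letting $k\to\infty$ gives $P\max(f_A,g)\le Pg<\infty$, so $f_A\le g$ a.s. □

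The next lemma shows that a good decision can be selected in such a way that its law hardly depends on the law of the outcome. For a Markov kernel $\kappa$ we write $\nu\kappa=\int\kappa(\omega,\cdot)\,\nu(d\omega)$.

**Lemma 3.2.** *Let $\mathcal U$ and $g$ be as in Lemma 3.1. Let $A_0\in\mathcal U$ and $\epsilon>0$, and let $\nu_1,\dots,\nu_r$ be probability measures absolutely continuous with respect to $P$. There are Markov kernels $\kappa_1,\dots,\kappa_r$ from $\Omega$ to $A_0$ and a probability measure $\mu$ on $A_0$ such that, for each $l$, $\|\nu_l\kappa_l-\mu\|_1<\epsilon$ and*
$$\kappa_l\big(\omega,\{y:f(y,\omega)<g(\omega)+\epsilon\}\big)=1\quad\text{for }P\text{-almost all }\omega.\tag{3.1}$$

**Proof.** Let $A\in\mathcal U$, $A\subseteq A_0$. Since $f_A\le g<\infty$ a.s., we can select the first $y\in A$, in a fixed enumeration, with $f(y,\omega)<g(\omega)+\epsilon$. This gives a kernel that satisfies (3.1) and is concentrated on $A$.

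Let $C\subseteq\ell^1(A_0)^r$ consist of all vectors $(\nu_1\kappa_1-\mu,\dots,\nu_r\kappa_r-\mu)$, where the $\kappa_l$ satisfy (3.1) and $\mu$ is a probability measure on $A_0$. This set is nonempty and convex. We must show that its closure contains $0$.

If it does not, the Hahn-Banach theorem gives bounded functions $\varphi_l$ on $A_0$ and $\gamma>0$ such that
$$\sum_{l=1}^r\langle\varphi_l,\nu_l\kappa_l-\mu\rangle\ge\gamma\tag{3.2}$$
for all admissible choices. Partition $A_0$ into finitely many sets on which each $\varphi_l$ oscillates by at most $\gamma/(2r)$. One of these sets, $A$, belongs to $\mathcal U$. If all the $\kappa_l$ and $\mu$ are taken concentrated on $A$, the left side of (3.2) is at most $\gamma/2$, a contradiction. □

**Theorem 3.3.** *Assume* (A1). *Then $\Lambda_P^D(x)$ is the minimum cost of an independent strategy.*

**Proof.** Take any independent strategy and any finite minorization $g_1,\dots,g_r$ of $B_j\cap D$. For some $l$, the event that $f(Y_t,\cdot)\ge g_l$ for infinitely many $t$ has positive probability. By Kolmogorov's zero-one law it has probability one. So the cost is at least $Pg_l$, and therefore at least $\Lambda_P^D(x)$.

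For the converse we may assume $\Lambda^D_P(x)<\infty$. Take $\mathcal U$ and $g$ from Lemma 3.1. Starting with $\xi$ of law $P$, we construct the $Y_t$ inductively, using fresh auxiliary randomness at each step.

Put $\epsilon=2^{-t}$ and $H=(Y_1,\dots,Y_{t-1})$. The variable $H$ has countably many values. Choose values $h_1,\dots,h_r$, each of positive probability, with total probability at least $1-\epsilon$. The law $\nu_l$ of $\xi$ given $H=h_l$ is absolutely continuous with respect to $P$. Apply Lemma 3.2 with $A_0=B_t\cap D$.

On the event $\{H=h_l\}$, draw $Y'$ from $\kappa_l(\xi,\cdot)$. Its conditional law on this event is $\nu_l\kappa_l$. By maximal coupling, change $Y'$ into a variable $Y_t$ with conditional law $\mu$, so that $Y_t\ne Y'$ with conditional probability at most $\epsilon$. For all other values of $H$, draw $Y_t$ directly from $\mu$.

The law of $Y_t$ given $H$ is always $\mu$. Hence $Y_1,Y_2,\dots$ are independent. Moreover,
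$$\Pr\{f(Y_t,\xi)\ge g(\xi)+2^{-t}\}\le2\cdot2^{-t}.$$
By the Borel-Cantelli lemma, $\limsup_tf(Y_t,\xi)\le g(\xi)$ a.s. The cost is thus at most $Pg\le\Lambda_P^D(x)$. □

# 4 Necessity of Wald's condition

Fix $x\in X$ and $\Delta\ge0$. We now suppose that the asymptotic bias of independent sampling at $x$ is at most $\Delta$ throughout $\mathcal P$:
$$\operatorname{cl}F_Q(x)\le V_Q(x)+\Delta\qquad\text{for all }Q\in\mathcal P.\tag{4.1}$$

**Lemma 4.1.** *Assume* (4.1) *and let $P\in\mathcal P$. Every independent strategy for $P$ at $x$ satisfies*
$$V_P(x)\le E\limsup_tf(Y_t,\xi)+\Delta .$$

**Proof.** Put $G=\limsup_tf(Y_t,\xi)$. We may assume $EG<\infty$. Fix $j$ and $m\ge1$.

*Step 1: splicing.* Take $m$ independent copies $(\xi^i,Y^i_1,Y^i_2,\dots)$ of the strategy, with corresponding variables $G^i$. Let $I=(I_1,I_2,\dots)$ be i.i.d. uniform on $\{1,\dots,m\}$ and independent of the copies. Define $Z=(Z_1,Z_2,\dots)$ by
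$$Z_t=Y_t^{I_t}.$$
All the variables $Y_t^i$ are independent, and the law of $Y^i_t$ does not depend on $i$. So the law of $Z$ given $I$ does not depend on $I$. In other words, *$Z$ and $I$ are independent*.

Let $J$ be uniform on $\{1,\dots,m\}$ and independent of everything above. Let $R_z$ be a regular conditional distribution of all these variables given $Z=z$. For almost every $z$, the following hold under $R_z$:

- $I$ is still an i.i.d. uniform sequence;
- $J$ is uniform and independent of $I$ and of the copies;
- $Y_t^{I_t}=z_t\in B_t$ for all $t$, almost surely.

We consider only such $z$. Let $Q_z$ be the law of $\xi^J$ under $R_z$, and put $e(z)=\int G^J\,dR_z$. Then $Ee(Z)=EG$. Also $EQ_Z\psi=P\psi$, so $Q_Z\in\mathcal P_\psi$ a.s.

*Step 2: samples from $Q_z$ have a small optimal value.* Put $\eta=\xi^J$, $\Gamma=G^J$ and $T=\{t:I_t=J\}$. Under $R_z$, the set $T$ contains each $t$ independently with probability $1/m$. For $t\in T$ we have $z_t=Y_t^J$, so
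$$\limsup_{t\in T,\ t\to\infty}f(z_t,\eta)\le\Gamma\qquad R_z\text{-a.s.}\tag{4.2}$$

Take independent copies $(\eta_a,\Gamma_a,T_a)$, $a\ge1$, of this triple under $R_z$. The $\eta_a$ form an i.i.d. sample from $Q_z$. The intersection $T_1\cap\dots\cap T_n$ contains each $t$ independently with probability $m^{-n}$, so it is a.s. infinite. Let $t\to\infty$ along this intersection. Since $z_t\in B_k$ for $t\ge k$, inequality (4.2) gives, for every $k$,
$$\inf_{y\in B_k}\frac1n\sum_{a=1}^nf(y,\eta_a)\le\frac1n\sum_{a=1}^n\Gamma_a\qquad\text{a.s.}$$
The strong law of large numbers now yields
$$V_{Q_z}(x)\le e(z).\tag{4.3}$$

*Step 3: comparison with samples from $P$.* Let $M_m\ge0$ be a Borel function of $(\xi^1,\dots,\xi^m)$ that is everywhere at most
$$\inf_{y\in B_j}\frac1m\sum_{i=1}^mf(y,\xi^i),$$
and is equal to it $P^m$-a.s. For every $y\in B_j$,
$$F_{Q_z}(y)=\int\frac1m\sum_{i=1}^mf(y,\xi^i)\,dR_z\ge\int M_m\,dR_z .$$
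If $Q_z\in\mathcal P$, we may combine this with (4.1) and (4.3) to obtain
$$\int M_m\,dR_z\le\inf_{B_j}F_{Q_z}\le\operatorname{cl}F_{Q_z}(x)\le e(z)+\Delta.\tag{4.4}$$

*Step 4: passage to the limit.* Choose a neighborhood $\mathcal N\subseteq\mathcal P$ of $P$ defined by finitely many inequalities $|Qh-Ph|<\delta$, with $|h|\le\psi$. For each such $h$ we have $Q_Zh=E[m^{-1}\sum_ih(\xi^i)\mid Z]$. Therefore
$$E|Q_Zh-Ph|\le E\Big|\frac1m\sum_{i=1}^mh(\xi^i)-Ph\Big|\to0\qquad(m\to\infty).$$
So the event $A_m=\{Q_Z\in\mathcal N\}$ has probability tending to one. Integrating (4.4) over $A_m$ and using $e\ge0$, we get
$$E[M_m1_{A_m}]\le EG+\Delta .$$
The variables $\xi^1,\dots,\xi^m$ are an i.i.d. sample from $P$. Hence $M_m1_{A_m}$ converges in distribution to the constant $V(B_j,P)\in[0,\infty]$. Fatou's lemma gives $V(B_j,P)\le EG+\Delta$. It remains to take the supremum over $j$. □

**Theorem 4.2.** *Assume* (A1) *and* (4.1), *with $\mathcal P$ open. For every $P\in\mathcal P$ and every countable $D\subseteq X$,*
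$$\operatorname{cl}F_P(x)\le\Lambda_P^D(x)+2\Delta .$$
*If* (A2) *also holds, then $\operatorname{cl}F_P(x)\le\Lambda_P(x)+2\Delta$. In that case, for every sampling scheme for $P$, the lower epi-limit of $F_{Q_n}$ at $x$ is a.s. at least $\operatorname{cl}F_P(x)-2\Delta$.*

**Proof.** If $D$ misses some $B_j$, then $\Lambda^D_P(x)=\infty$. Otherwise Theorem 3.3 and Lemma 4.1 give $V_P(x)\le\Lambda_P^D(x)+\Delta$, and we apply (4.1) once more, at $P$ itself. The remaining assertions follow from Lemmas 2.5 and 2.4. □

We can now state the main result.

**Theorem 4.3.** *Assume* (A1) *and* (A2), *and let $\mathcal P\subseteq\mathcal P_\psi$ be open. The following statements are equivalent.*

(a) *For every $P\in\mathcal P$, the i.i.d. approximations $F_n$ epi-converge a.s. to $\operatorname{cl}F_P$.*

(b) *Wald's condition holds at every $P\in\mathcal P$.*

(c) *For every $P\in\mathcal P$ there are a compact metric space $K$ and a Borel function $\hat f\ge-\psi$ on $X\times K\times\Omega$, lower semicontinuous in $(x,k)$, such that for each $x$,*
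$$\hat f(x,k,\cdot)\le f(x,\cdot)\ \text{ for some }k,\qquad P\hat f(x,k,\cdot)\ge\operatorname{cl}F_P(x)\ \text{ for all }k .$$

(d) *The function $(x,P)\mapsto\operatorname{cl}F_P(x)$ is lower semicontinuous on $X\times\mathcal P$.*

(e) *For every $P\in\mathcal P$ and every sampling scheme for $P$, the functions $F_{Q_n}$ epi-converge a.s. to $\operatorname{cl}F_P$.*

**Proof.** Theorem 4.2 with $\Delta=0$ gives (a) ⇒ (b). Lemma 2.4 gives (b) ⇒ (e), and (e) ⇒ (a) is immediate.

(b) ⇒ (d). Let $c<\operatorname{cl}F_P(x)$. Some basic neighborhood $B$ of $x$ has a bounded finite minorization with all $Pg_l>c$. On the open set of $Q$ satisfying $\min_lQg_l>c$, we have $\operatorname{cl}F_Q\ge\min_lQg_l>c$ throughout $B$.

(d) ⇒ (a). Let $c<\operatorname{cl}F_P(x)$. Then $F_Q>c$ on some basic neighborhood $B$ of $x$, for all $Q$ in a neighborhood of $P$ defined by finitely many integrals. Almost surely, $P_n$ eventually lies in that neighborhood. Thus $V_P(x)\ge c$.

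(b) ⇒ (c). Enumerate the pairs $(C_i,c_i)$ with $C_i\in\mathcal B$ and $c_i<\lambda(C_i,P)$ rational. Choose finite minorizations $g_{i,1},\dots,g_{i,r_i}$ of $C_i$ with expectations greater than $c_i$. Put
$$K=\prod_i\{1,\dots,r_i\},\qquad\hat f(x,k,\omega)=\sup_{i:\,x\in C_i}g_{i,k_i}(\omega).$$
This function is Borel. It is lower semicontinuous in $(x,k)$, because the $C_i$ are open and $k_i$ is locally constant. Given $x$, choose $k_i$ with $g_{i,k_i}\le f(x,\cdot)$ whenever $x\in C_i$. This gives the first inequality in (c). For every $k$,
$$P\hat f(x,k,\cdot)\ge\sup\{c_i:x\in C_i\}=\Lambda_P(x),$$
which gives the second.

(c) ⇒ (b). Let $c<\operatorname{cl}F_P(x)$. For $k\in K$, the functions
$$g_{k,j}=\inf\{\hat f(y,k',\cdot):y\in B_j,\ \operatorname{dist}(k',k)<1/j\}$$
increase to $\hat f(x,k,\cdot)$ as $j\to\infty$. So $Pg_{k,j(k)}>c$ for some $j(k)$. Cover $K$ by finitely many of the open balls with center $k$ and radius $1/j(k)$, and let $j$ be the largest $j(k)$ used. The corresponding functions $g_{k,j(k)}$, made Borel as in Section 2, form a finite minorization of $B_j$. Hence $\Lambda_P(x)\ge c$. □

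Condition (a) involves only independent samples, while (e) includes all stationary ergodic ones. In the trivial topology, (c) says that the problem has a compact lower semicontinuous relaxation with the same optimal value. Under the assumptions of the theorem, the classical compactification method therefore reaches every problem that is consistent on $\mathcal P$.

# 5 Consequences and sharpness

One conclusion needs no separability.

**Corollary 5.1.** *Assume* (A1) *and consistency at every member of the open set $\mathcal P$. If $Q_n\to P\in\mathcal P$ in $\mathcal P_\psi$ and $x_n\to x$, then $\liminf_nF_{Q_n}(x_n)\ge\operatorname{cl}F_P(x)$.*

**Proof.** Apply Theorem 4.2 with $D=\{x_1,x_2,\dots\}$. For $c<\operatorname{cl}F_P(x)$, some $B_j\cap D$ has a bounded finite minorization with all $Pg_l>c$. For large $n$ we have $F_{Q_n}(x_n)\ge\min_lQ_ng_l>c$. □

Next we recover the main implication of [18, Theorem 1.3], here for an open set of distributions and an unbounded envelope.

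**Corollary 5.2.** *Let $\mathcal F$ be a class of Borel functions with $|\varphi|\le\psi$, separable in the topology of pointwise convergence. Suppose that $\sup_{\varphi\in\mathcal F}|P_n\varphi-P\varphi|\to0$ a.s. for every $P$ in the open set $\mathcal P$. Then, for every $P\in\mathcal P$ and $\epsilon>0$, finitely many brackets of $L^1(P)$-width at most $3\epsilon$ cover $\mathcal F$.*

**Proof.** Brackets are pointwise closed, so we may assume $\mathcal F$ countable. Fix $P$ and take $X=\mathcal F$ with the trivial topology. The two integrands $\pm(\varphi(\omega)-P\varphi)$ satisfy (A1) with a multiple of $\psi$. They are consistent on $\mathcal P$ and have optimal value $0$ at $P$.

Theorem 4.3 gives finite minorizations $\{g_l\}$ and $\{g'_k\}$ of these integrands, with expectations greater than $-\epsilon$. Each $\varphi$ lies in a bracket $[a+g_l,\ a+\epsilon-g'_k]$, where $a\in\epsilon\mathbb Z$ and $a\le P\varphi<a+\epsilon$. Only finitely many values of $a$ occur. □

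Adams and Nobel [1] proved that countable classes of finite VC dimension obey the uniform law under ergodic sampling. For optimal values, finite VC dimension can be replaced by the existence of any distribution-free solution method.

**Corollary 5.3.** *Let $0\le f\le1$ and $\mathcal B=\{X\}$, and assume* (A2). *Suppose that there are Borel rules $\hat x_k:\Omega^k\to X$ with*
$$\epsilon_k=\sup_P\big[EF_P(\hat x_k(s_1,\dots,s_k))-\inf F_P\big]\to0 .$$
*Then* (a)-(e) *hold on the set of all distributions.*

**Proof.** We verify (a) by the resampling argument of [15]. Draw $i_0,\dots,i_k$ independently and uniformly from $\{1,\dots,n\}$. The hypothesis, applied to $P_n$, gives
$$E\inf F_n\ge Ef\big(\hat x_k(s_{i_1},\dots,s_{i_k}),s_{i_0}\big)-\epsilon_k .$$
The indices are distinct with probability at least $1-(k+1)^2/n$. Given distinct indices, the expected cost on the right is at least $\inf F_P$. Letting $n\to\infty$ and then $k\to\infty$ yields $V(X,P)\ge\inf F_P$. □

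**Example 5.4.** *Openness cannot be omitted, and the constant 2 is optimal.*

Fix $N\ge1$. Let $\Omega=\prod_{t\ge1}\{1,\dots,N2^t\}$, and let $P$ be the product of the uniform distributions. The decisions are pairs $(t,a)$, with cost $1_{\{\omega_t\ne a\}}$. We use the trivial topology. The optimal value at $P$ is $1-1/(2N)$.

Let the coordinates evolve as independent stationary Markov chains, the $t$-th being redrawn uniformly with probability $2^{-t}$ at each step. The resulting sequence is mixing and has marginal $P$. For each $n$, almost surely some coordinate is constant over the first $n$ observations, so the empirical optimal value is $0$. By Lemma 2.4, $\Lambda_P=0$.

Now let $Q$ be any distribution, and let $Q_n$ be its i.i.d. empirical measures. Let $S$ be a $P$-null Borel set carrying the singular part of $Q$, and put $p=\sup_{t,a}Q(S\cup\{\omega_t=a\})$. We claim that
$$\limsup_n\ \sup_{t,a}Q_n\{\omega_t=a\}\le p\qquad\text{a.s.}\tag{5.1}$$
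The finitely many pairs with $t\le t_0$ are handled by the strong law. For $t>t_0$,
$$Q_n\{\omega_t=a\}\le Q_n(S)+\big[(Q_n\otimes Q_n)(E_{t_0})\big]^{1/2},$$
where $E_{t_0}$ consists of the pairs of points outside $S$ that agree in some coordinate beyond $t_0$. By the strong law for U-statistics [8], $(Q_n\otimes Q_n)(E_{t_0})\to(Q\otimes Q)(E_{t_0})$. This limit tends to $0$ as $t_0\to\infty$, because $(P\otimes P)(E_{t_0})\le2^{-t_0}$ and $Q$ is absolutely continuous outside $S$. This proves (5.1).

Taking $S=\emptyset$, we see that the problem is consistent at every $Q\ll P$, although Wald's condition fails at $P$.

Finally, add a decision for every clopen set $C$ with $P(C)<1/N$, with cost $1-\frac121_C$. The decision set is still countable. The optimal value at $P$ is still $1-1/(2N)$, and the mixing sample still returns $0$. Approximating $S\cup\{\omega_t=a\}$ by clopen sets in $(P+Q)$-measure gives $\inf F_Q\le1-p/2$. By (5.1), $V(X,Q)\ge\min(1-p,\frac12)$. Hence, for every $Q$,
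$$\inf F_Q-V(X,Q)\le\max\Big(\frac p2,\frac{1-p}2\Big)\le\frac12 .$$
Thus (4.1) holds with $\Delta=\frac12$, while the bias under ergodic sampling is $1-1/(2N)$.

# 6 Recourse problems

Consider (1.2), with a second stage of any finite random size. If the dual feasible set is nonempty and bounded and $b(\cdot,\omega)$ is continuous, then $f(\cdot,\omega)$ is continuous and (A2) holds. Given (A1), Theorem 4.3 then characterizes consistency of the optimal value on any Borel first-stage set, bounded or not.

The theorem can also be used constructively: one proves consistency by an argument that relies on independence, and obtains it for dependent samples. We do this for convex recourse with a random number of discrete options, with no compactness or growth condition.

**(A3)** The set $X\subseteq\mathbb R^d$ is nonempty, closed and convex, $|f|\le\psi$, and
$$f(x,\omega)=\min_{1\le j\le J(\omega)}f_j(x,\omega),$$
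where $J$ is finite and Borel, and the $f_j$ are real-valued Borel functions, continuous and quasi-convex in $x$.

Here $j$ lists the integer second-stage decisions. The bound on $f$ holds, for instance, if costs are nonnegative and one option has cost at most $\psi(\omega)$ whatever $x$ is.

**Theorem 6.1.** *Under* (A3), *statements* (a)-(e) *hold on $\mathcal P_\psi$ for the trivial topology. In particular, the empirical optimal value converges a.s. to $\inf F_P$ for every stationary ergodic sample with marginal $P\in\mathcal P_\psi$.*

**Proof.** Conditions (A1) and (A2) hold, so it suffices to verify (a). We use a compression argument in the manner of [5, 11].

After normalization, $0\le f\le2\psi$. Fix $P$ and $\epsilon>0$. For a large integer $L$, replacing $f$ by $0$ outside $\{2\psi\le L,\ J\le L\}$ lowers $F_n$, and lowers $F_P$ by at most $\epsilon$. So we may assume $f\le L$ and $J\le L$.

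Given $x$ and $s_1,\dots,s_n$, choose $j_i$ attaining the minimum in $f(x,s_i)$. Round $f(x,s_i)$ up to $a_i\in\epsilon\mathbb Z$. The closed convex sets
$$K_i=\{y\in X:f_{j_i}(y,s_i)\le a_i\}$$
all contain $x$. Let $x'$ be the point of least norm in their intersection. Then $F_n(x')\le F_n(x)+\epsilon$.

Apply Helly's theorem to the $K_i$ and the open ball $\{y:\|y\|<\|x'\|\}$. It shows that $x'$ is the point of least norm in the intersection of at most $d$ of the $K_i$. Each pair $(j_i,a_i)$ has a bounded number of possible values. So $x'$ belongs to a list of $O(n^d)$ points, each a measurable function of at most $d$ observations.

Condition on those observations and apply Hoeffding's inequality to the others. For large $n$, a given point $x'$ of the list has $F_n(x')<F_P(x')-\epsilon$ with probability at most $\exp(-(n-d)\epsilon^2/(2L^2))$. A union bound and the Borel-Cantelli lemma give $\liminf_n\inf F_n\ge\inf F_P-2\epsilon$. Since $\epsilon$ is arbitrary, (a) follows. □

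Uniform convergence can fail under (A3), so the results of [1, 14, 18] do not apply to this class. Take $X=\mathbb R^2$, $\Omega=\{0,1\}^{\mathbb N}$ and
$$f(x,\omega)=\min\Big\{1,\ \sup_k\omega_k(2kx_1-x_2-k^2+1)^+\Big\}.$$
The supremum is locally finite, and $f((k,k^2),\omega)=\omega_k$. Under fair coin tossing, every sample a.s. gives empirical cost $0$ to one of these points, whose expected cost is $\frac12$.

Two examples with unbounded integer variables mark the limits of the theory. In both, $X=\Omega=[0,1]$ and $\alpha\in(0,1)$ is irrational, and $\{u\}$ denotes the fractional part of $u$. Recourse is always feasible and the cost is $0$ or $1$.

**Example 6.2.** *The equivalent conditions can fail for mixed-integer linear recourse on a compact set.* Let $f(x,\omega)$ be the minimum of $z\in\{0,1\}$ subject to
$$|\alpha y_1-y_2-x|\le z,\qquad0\le\omega y_1-y_3\le\tfrac12(1+z),\qquad y\in\mathbb Z^3,\quad y_1\ge1 .$$
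Then $f=0$ exactly when $x=\{k\alpha\}$ and $\{k\omega\}\le\frac12$ for some $k\ge1$. Condition (A2) holds with $D$ consisting of the points $\{k\alpha\}$. For uniform $P$ we have $\operatorname{cl}F_P\equiv\frac12$. However, $1,\alpha,s_1,\dots,s_n$ are a.s. rationally independent. By Kronecker's theorem, $F_n$ vanishes on a dense set, so $V_P\equiv0$.

**Example 6.3.** *Condition* (A2) *cannot be omitted from Theorem 4.3.* This is the irrational rotation example of [1], written as a recourse problem. Let $f(x,\omega)$ be the minimum of $z\in\{0,1\}$ subject to
$$|\alpha y_1-y_2-(\omega-x)|\le z,\qquad y\in\mathbb Z^2 .$$
The zero set of $f(x,\cdot)$ is the trace on $[0,1]$ of a coset of $\mathbb Z+\alpha\mathbb Z$.

For any $P$, the empirical masses converge uniformly over the countably many cosets of positive probability, by Scheffé's lemma. Almost surely, no null coset contains two observations. Hence $F_n\to F_P$ uniformly, and (a) holds for all $P$.

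On the other hand, let $s_i=\{s_0+i\alpha\}$ with $s_0$ uniform. This sample is stationary and ergodic, and its empirical cost vanishes on a dense set, while $F_P\equiv1$. So (e) fails, and by Lemma 2.4 so does (b).

# 7 Concluding remarks

For separable integrands with an integrable minorant, consistency on an open set of distributions cannot be due to the independence of the sample. It always comes from finitely many minorants, and it persists for every scheme that obeys the scalar strong law. This gives an epigraphical counterpart, of the kind called for in [14], to the universal Glivenko-Cantelli theorem.

The result is not a criterion for consistency at one isolated distribution, as Example 5.4 shows, and it gives no rate of convergence. For nonseparable integrands, Theorem 4.2 and Corollary 5.1 provide necessary conditions, but we do not have a characterization. Integrands without an integrable minorant are also outside its scope, because the finiteness of the expected cost may then rest on cancellations that a finite minorization cannot express.
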